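# The Price of One Conditional Gradient Step per Round in Distributed Online Learning over the Nuclear Norm Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed online conditional gradient algorithm has regret $O(T^{3/4})$, and its motivating domain is the nuclear norm ball. We determine how far this bound can be improved on that domain by learners that keep its update rule, one convex step toward a rank-one matrix per round. Computation and message size are unrestricted, and the adversary sees the current decisions. Consider matrices whose shorter side is $d$ and a network of diameter $\Delta\le T$. Up to logarithmic factors in $T$ and the matrix size, the minimax regret divided by the number of nodes is

$$\sqrt{\Delta T}+\min\{\sqrt{dT},\ d^{1/10}T^{3/5},\ T^{2/3}\}$$

for gradients bounded in Frobenius norm, and

$$\sqrt{\Delta T}+\min\{d^{1/4}\sqrt T,\ T^{5/9}\}$$

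for gradients bounded in nuclear norm. The $T^{5/9}$ lower bound holds even for the multiclass logistic loss, given enough classes and features. The matching algorithm chooses its steps using full singular value decompositions, so it establishes tightness and is not a faster method.

## 1. Introduction

Conditional gradient methods replace a projection by a move toward an extreme point of the domain. Hazan & Kale (2012) obtained regret $O(T^{3/4})$ in this way. Zhang et al. (2017) carried the rate over to networks with the distributed online conditional gradient (D-OCG) algorithm. Their motivating domain is the nuclear norm ball, whose extreme points have rank one, and their experiments use the multiclass logistic loss on it. Later work reduced the communication (Wan et al., 2022) and the dependence on the graph (Wan et al., 2025), while keeping the exponent $3/4$. Recently, Sinha (2026), Weibel et al. (2026) and Aggarwal (2026) proved that this exponent is optimal when the domain is known only through a linear optimization oracle.

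These lower bounds use specially constructed domains and rely on the learner's difficulty in discovering extreme points. The nuclear norm ball is known in advance, so they do not apply to it. Indeed, randomized rank-one decisions achieve regret $\tilde O(\sqrt T)$ for linear losses chosen without seeing the current decision (Allen-Zhu & Li, 2017; Carmon et al., 2019). In the protocol of Zhang et al., however, the adversary replies to the decision. For the D-OCG update in this protocol and on this domain, we know of no earlier lower bound with an exponent of $T$ above $1/2$.

In this work we find the minimax regret of that update, up to logarithmic factors, as a function of the horizon, the dimension and the graph. Each learner may choose its step size and its rank-one matrix in any way. In high dimension and on a fixed graph, the optimal exponent is $2/3$ under the Euclidean Lipschitz assumption of Zhang et al. It is $5/9$ when gradients are bounded in nuclear norm, as they are in multiclass classification.

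The lower bounds come from a conflict between holding part of a matrix still, which needs small steps, and rotating another part along the boundary of the ball, which needs large ones. They apply to every tuning of D-OCG, including line search. They do not cover away steps, reweighting of old extreme points, or averaging of neighbors' decisions.

## 2. Preliminaries

This section fixes the protocol and the class of learners.

### 2.1. Distributed Online Convex Optimization

We write $\|X\|_1,\|X\|_2,\|X\|_\infty$ for the nuclear, Frobenius and spectral norms, and $\|X\|_{(j)}$ for the sum of the $j$ largest singular values. Vectors carry the Euclidean norm $\|\cdot\|$. The domain is

$$\mathcal K=\{X\in\mathbb R^{h\times k}:\|X\|_1\le1\},\qquad d=\min(h,k).$$

There are $n$ learners on a connected graph of diameter $\Delta\le T$, with $\Delta=1$ if $n=1$. In round $t$, learner $i$ plays $X_i(t)\in\mathcal K$. The adversary sees the decisions and gives each learner $j$ a convex loss $f_{t,j}$ on $\mathbb R^{h\times k}$. Neighbors then exchange one message of arbitrary size. The regret of learner $i$ is

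$$R_T(i)=\max_{X\in\mathcal K}\sum_{j=1}^n\sum_{t=1}^T\big(f_{t,j}(X_i(t))-f_{t,j}(X)\big).$$

For $p\in\{1,2\}$, let $\mathcal F_p$ be the class of convex losses whose subgradients satisfy $\|\cdot\|_p\le1$, and let $1/p+1/q=1$. Other radii and Lipschitz constants follow by scaling. We put

$$\rho_2=\min\{\sqrt{dT},\,d^{1/10}T^{3/5},\,T^{2/3}\},\qquad \rho_1=\min\{d^{1/4}\sqrt T,\,T^{5/9}\},$$

and $\Lambda=1+\log((h+k)T)$. The signs $\lesssim$ and $\gtrsim$ hide universal constants only.

### 2.2. Conditional Gradient Learners

A *step* replaces $X$ by

$$(1-\sigma)X+\sigma V,\qquad \sigma\in[0,1],\quad V\in\mathcal K,\quad \operatorname{rank}V\le1 .$$

A *one-step learner* starts anywhere in $\mathcal K$ and obtains each decision from its previous one by a single step. An *amortized learner* may take any number of steps between decisions, but at most $T$ in total. In both cases $\sigma$ and $V$ may be arbitrary randomized functions of everything the learner has seen.

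D-OCG, with its linear subproblem solved by a top singular pair, consists of one-step learners. Its blocked version (Wan et al., 2022) consists of amortized learners.

## 3. Lower Bound

We first describe an adversary for a single sequence of decisions $X_1,\dots,X_T$ and then analyze it.

### 3.1. Adversary

Fix $\varepsilon>0$ and a positive multiple $r$ of $4$ with $r\le\min(d/4,T)$. Set

$$\lambda=(3r)^{-1/p},\quad \beta=8\varepsilon/\lambda,\quad g=\max(\beta,4/r),\quad J=\lceil4/g\rceil,\quad \mu=8\varepsilon/g .$$

We require $\beta\le1/16$. Then $g\le1$, $J\le r$ and $\mu\le\lambda$.

Among the $d$ diagonal positions, choose an index called $0$, pairs $I_1,\dots,I_J$, and a block $B$ of size $r$, all disjoint. Let $A_j$ be the diagonal matrix with ones at all chosen indices outside $I_j$ and zeros elsewhere. Define

$$m_j(X)=(X_{0l})_{l\in I_j}\in\mathbb R^2,\qquad \gamma_j(X)=1-\langle A_j,X\rangle,\qquad \pi(X)=\|X_{BB}-I/(2r)\|_1 .$$

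Divide time into $J$ consecutive epochs of length at most $2T/J$.

**Algorithm 1** Adversary, with losses $f_t(X)=-\langle G_t,X\rangle$

Start with $z_1=\dots=z_J=0\in\mathbb R^2$. In round $t$ of epoch $j$, use the first case that applies.

1. *Block round*, if $\pi(X_t)>\beta$. Take an orthogonal matrix $O$ with $\langle O,(X_t)_{BB}-I/(2r)\rangle=\pi(X_t)$. Let $G_t$ equal $-\lambda O$ on $B\times B$ and zero elsewhere.
2. *Trace round*, if $\gamma_j(X_t)>g$. Let $G_t=\mu A_j$.
3. *Regular round*, otherwise.
   - If this is the epoch's first regular round, or if $\|m_j(X_t)-\bar m\|>\varepsilon$, open a new *phase*: set $\bar m=m_j(X_t)$ and choose a unit vector $u\perp z_j$ with $\langle u,\bar m\rangle\le0$.
   - Define $G_t$ by $\langle G_t,X\rangle=\langle u,m_j(X)\rangle$, and add $u$ to $z_j$.

Each $G_t$ has either one nonzero row, of norm $1$, or at most $3r$ nonzero rows, of norm at most $\lambda$. Hence $\|G_t\|_p\le1$. For $p=1$, even the sum of the row norms is at most $1$.

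Three ingredients have precedents. Gradients orthogonal to their running sum come from Abernethy et al. (2008), and Chen et al. (2020) renew such a gradient whenever the learner switches. Block rounds use the rank obstruction of Jaggi (2013), whose simplex version Aggarwal (2026) uses as a recurring penalty. The trace rounds, and the way they limit rotation in Lemma 2, are new to our knowledge.

### 3.2. Analysis

**Theorem 1.** *Let $p\in\{1,2\}$. For every algorithm made of one-step learners, there are a learner $i$ and an adversary, which sees the current decisions and uses linear losses in $\mathcal F_p$, such that*

$$\mathbb E\,R_T(i)\gtrsim n\big(\rho_p+\sqrt{\Delta T}\big).$$

*If $p=2$ and $d\ge T^{2/3}$, the same holds for amortized learners.*

**Remark.** (1) Against a deterministic algorithm such as D-OCG, the hard losses can be fixed before play. (2) The term $n\rho_p$ is present even on the complete graph with identical local losses. It comes from the update rule alone.

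We first show that low regret requires many phases. Let $N$ be the number of phases. Regard $z=(z_1,\dots,z_J)$, at the end of play, as a vector supported on $I_1\cup\dots\cup I_J$. Let $\hat z=z/\|z\|$, or any unit vector on these indices if $z=0$. The comparator is

$$X^*=\tfrac14(e_0+\hat z)(e_0+\hat z)^\top+\tfrac1{2r}\sum_{l\in B}e_le_l^\top\in\mathcal K .$$

Write $R^*=\sum_t\langle G_t,X^*-X_t\rangle$.

**Lemma 1.** *If $R^*<\varepsilon T$, then $\varepsilon^2N\ge1/576$ and $\sum_t\pi(X_t)\le2\beta T$.*

*Proof.* We have $m_j(X^*)=\hat z_j/4$, $\gamma_j(X^*)=\|\hat z_j\|^2/4$ and $X^*_{BB}=I/(2r)$.

A block round contributes $\lambda\pi(X_t)=8\varepsilon\pi(X_t)/\beta$ to $R^*$. A trace round of epoch $j$ contributes at least $8\varepsilon-\mu\|\hat z_j\|^2/4$, and the subtracted terms total at most $\mu T/(2J)\le\varepsilon T$. In the regular rounds the comparator gains $\|z\|/4$ in total, while the learner gains at most $\varepsilon$ per round. With $T_{\rm tr}$ the number of trace rounds,

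$$R^*\ge\frac{\|z\|}4-2\varepsilon T+8\varepsilon\Big(T_{\rm tr}+\sum_{\text{block rounds}}\frac{\pi(X_t)}\beta\Big).$$

Suppose $R^*<\varepsilon T$. Then $\|z\|\le12\varepsilon T$ and the parenthesis is at most $3T/8$. The latter gives $\sum_t\pi(X_t)\le2\beta T$ and shows that at least $T/2$ rounds are regular.

Let phase $l$ contain $b_l$ regular rounds. Since $u\perp z_j$ when a phase opens, $\|z\|^2=\sum_lb_l^2\ge T^2/(4N)$. This gives the bound on $N$. □

Next we bound the number of phases in terms of the step sizes. For $s<t$, let $\sigma(s,t)=1-\prod(1-\sigma)$, where the product runs over the steps between $X_s$ and $X_t$. Then $\sigma(\cdot,\cdot)$ is subadditive, and

$$X_t=(1-\sigma(s,t))X_s+\sigma(s,t)V \tag{1}$$

for some $V\in\mathcal K$ whose rank is at most the number of those steps. Let $S$ be the sum of $\sigma(s,t)$ over all pairs of successive regular rounds.

**Lemma 2.** $N\le J+\sqrt g\,(J+3S)/\varepsilon$.

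*Proof.* Let $\theta=\sqrt g$, and let $u$ be a unit vector supported on $I_j$. The matrix $A_j+\theta e_0u^\top$ has orthogonal rows, so its spectral norm is $\sqrt{1+\theta^2}\le1+\theta^2/2$. Pairing it with $V\in\mathcal K$ and maximizing over $u$ gives

$$\|m_j(V)\|\le\gamma_j(V)/\theta+\theta/2 .$$

Take successive regular rounds $s<t$ of epoch $j$, and write (1) with $\sigma=\sigma(s,t)$. As $\gamma_j$ is affine, $\sigma\gamma_j(V)=\gamma_j(X_t)-(1-\sigma)\gamma_j(X_s)$. Using $\gamma_j(X_s)\le\theta^2$, we obtain

$$\|m_j(X_t)-m_j(X_s)\|\le\sigma\|m_j(V)\|+\sigma\|m_j(X_s)\|\le\frac{\gamma_j(X_t)-\gamma_j(X_s)}\theta+3\sigma\theta .$$

In regular rounds $0\le\gamma_j\le\theta^2$, so the fractions telescope to at most $\theta$ in each epoch. Over all epochs, the total movement of $m_j$ between regular rounds is therefore at most $\theta(J+3S)$. Every phase other than the first of its epoch requires a movement of more than $\varepsilon$. □

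The block $B$ in turn keeps the step sizes small.

**Lemma 3.** *An amortized learner has $S\le6T/r$. A one-step learner with $\sum_t\pi(X_t)\le2\beta T$ has $S\le200\beta T/r$.*

*Proof.* Put $D_t=(X_t)_{BB}-I/(2r)$, and suppose that at most $r/2$ steps separate $s$ and $t$. By (1), with $\sigma=\sigma(s,t)$,

$$D_t-(1-\sigma)D_s=\sigma\big(V_{BB}-I/(2r)\big).$$

Since $\operatorname{rank}V_{BB}\le r/2$, the Eckart–Young–Mirsky theorem gives $\|V_{BB}-I/(2r)\|_1\ge1/4$. Thus

$$\sigma(s,t)\le4\big(\pi(X_s)+\pi(X_t)\big). \tag{2}$$

Call an interval of rounds a *window* if it contains at most $r/2$ steps. If $s$ and $t$ are its first and last regular rounds, then $\sigma(s,t)\le8\beta\le1/2$. Hence the successive regular pairs inside a window contribute at most $-\log(1-\sigma(s,t))\le16\beta$ to $S$.

For an amortized learner, partition time into at most $2T/r+1\le3T/r$ windows. Each contributes at most $16\beta\le1$, and the pair leaving it contributes at most $1$. So $S\le6T/r$.

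For a one-step learner, use windows of $r/4$ rounds, the last possibly shorter. There are at most $5T/r$ of them. Mark all regular rounds. In each full window without a regular round, mark a round minimizing $\pi(X_t)$. By subadditivity, $S$ is at most the sum of $\sigma(s,t)$ over successive marked rounds.

A marked pair that is not inside one window joins adjacent windows, so (2) applies to it. Each window supplies at most two endpoints of such pairs, and each endpoint has $\pi\le\beta+(4/r)\sum_{t\in\text{window}}\pi(X_t)$. Therefore

$$S\le\frac{5T}r(16\beta+8\beta)+\frac{32}r\sum_t\pi(X_t)\le\frac{200\beta T}r.\qquad\square$$

We can now combine the three lemmas.

*Proof of Theorem 1.* We prove the two terms separately, which suffices because their maximum is at least half their sum.

The network term follows from the standard delay argument (Weinberger & Ordentlich, 2002; Wan et al., 2025). Let $b=\lceil\Delta/2\rceil$. Of two nodes at distance $\Delta$, one, say $i$, is at distance at least $b$ from at least $n/2$ nodes. Give those nodes the loss $\pm X_{11}$, with a common sign drawn afresh every $b$ rounds, and give the others zero. If $n=1$, give the loss to the only node. Each decision of $i$ is independent of the current sign, so Khintchine's inequality gives $\mathbb E R_T(i)\gtrsim n\sqrt{bT}$.

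For the other term, let $d'=\min(d,T^{2/3})$ if $p=2$ and $d'=\min(d,T^{2/9})$ if $p=1$. If $d'<16$, then $\rho_p\lesssim\sqrt T$ and we are done. Otherwise take $r=4\lfloor d'/16\rfloor\in[d'/8,d'/4]$ and

$$\varepsilon=c\,\min\Big\{r^{-1/p},\ \big(r^{1/q+1/2}/T\big)^{1/2},\ \big(r^{1/q-1/(2p)}/T\big)^{2/5}\Big\},$$

where $c$ is a small universal constant. The three entries are

- $r^{-1/2}$, $\sqrt{r/T}$ and $r^{1/10}T^{-2/5}$ when $p=2$;
- $r^{-1}$, $r^{1/4}T^{-1/2}$ and $r^{-1/5}T^{-2/5}$ when $p=1$.

In both cases $\varepsilon T\gtrsim\rho_p$. Also $25\varepsilon\le\beta\le24\varepsilon r^{1/p}\le24c$, so $\beta\le1/16$ for small $c$.

Run Algorithm 1 on the decisions of any learner $i$, give its loss to every node, and suppose $R^*<\varepsilon T$. Since $J\le5/g$ and $g\ge25\varepsilon$, Lemma 2 gives

$$\varepsilon^2N\le2\sqrt c+3\varepsilon\sqrt g\,S .$$

For a one-step learner, Lemmas 1 and 3 and the bound $\sqrt g\le2r^{-1/2}+5(\varepsilon r^{1/p})^{1/2}$ yield

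$$3\varepsilon\sqrt g\,S\le14400\,\varepsilon^2Tr^{-1/q}\sqrt g\le14400\,(2c^2+5c^{5/2}).$$

For an amortized learner with $p=2$ and $d\ge T^{2/3}$, we have instead $3\varepsilon\sqrt g\,S\le18cTr^{-3/2}\le410c$.

For small $c$, either estimate contradicts $\varepsilon^2N\ge1/576$. Hence, on every run,

$$R^*\ge\varepsilon T\gtrsim\rho_p , \tag{3}$$

and $R_T(i)\ge nR^*$. □

## 4. Matching Upper Bound

We now construct one-step learners that attain Theorem 1 up to logarithmic factors. They follow a target that moves by convex steps of arbitrary rank, and they round each of these steps to rank one.

### 4.1. Algorithm

Let $Y(Z)=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$. Its nonzero eigenvalues are the nonzero singular values of $Z$ and their negatives. For $a\in[0,1]$ and $b\in(0,1]$, define

$$w(x)=e^{-x}+\frac{a\,e^{-bx}}{(1+x)^2},\qquad\varphi(x)=\int_x^\infty w,\qquad \Phi_{a,b}(Z)=\min_{\nu\ge\|Z\|_\infty}\big\{\nu+\operatorname{tr}\varphi(\nu I-Y(Z))\big\}.$$

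Clearly $\Phi_{a,b}(Z)\ge\|Z\|_\infty$. The case $\Phi_0:=\Phi_{0,1}=1+\log\operatorname{tr}e^{Y(Z)}$ is the potential of matrix multiplicative weights (Arora & Kale, 2007). The second term of $w$ is a damped form of the inverse-square weights of Allen-Zhu et al. (2015).

Set $\varepsilon=\max(\rho_p/T,\sqrt{\Delta/T})\le1$ and $\eta=1/(\varepsilon T)$, so that $\Delta\eta\le\varepsilon$. Let $G_t$ be minus the average of the $n$ local subgradients of round $t$. Let $Z_t=\eta\sum_{s<t}G_s$, so that $\|Z_t\|_p\le1/\varepsilon$. We choose potentials $\Psi_t$ and step sizes $\sigma_t$ by one of two rules.

**Rule A** (if $p=1$, or if $p=2$ and $\rho_2=\sqrt{dT}$). Let $a=\max(1/d,\varepsilon^{p/(p+1)})$ and $\theta_s=2^{s+2}\Lambda/a$. The *stage* at time $t$ is the largest $s\ge1$ with $\max_{t'\le t}\|Z_{t'}\|_\infty\ge\theta_s$, or $0$ if there is none. There are $O(\Lambda)$ stages. In stage $s$,

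$$\Psi_t=(1-a2^{-s-1})\,\Phi_{a,2^{-s}},\qquad\sigma_t=\min(1,40\eta/\sqrt a).$$

**Rule B** (otherwise).

$$\Psi_t=\Phi_0-\log\Phi_0,\qquad\sigma_t=\min\big(1,30\eta\sqrt{\Phi_0(Z_t)}\big).$$

**Algorithm 2** Conditional gradient with a moving target

1. Start from $M_1=X_1=0$, and forward all local subgradients through the network.
2. When $G_t$ becomes known, compute
$$M_{t+1}=(1-\sigma_t)M_t+\big[\nabla\Psi_t(Z_{t+1})-(1-\sigma_t)\nabla\Psi_t(Z_t)\big].$$
3. Take a top singular pair $(u,v)$ of $M_{t+1}-(1-\sigma_t)X_t$, and set $X_{t+1}=(1-\sigma_t)X_t+\sigma_tuv^\top$.
4. In round $t$, play $X_{\max(1,\,t-\Delta+1)}$.

Every node knows $G_{t-\Delta}$ before round $t$. With a common tie-breaking rule, all nodes play the same point and are one-step learners.

### 4.2. Analysis

**Theorem 2.** *For $p\in\{1,2\}$, all losses in $\mathcal F_p$ and every learner $i$, Algorithm 2 satisfies*

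$$R_T(i)\lesssim n\Lambda^2\big(\rho_p+\sqrt{\Delta T}\big).$$

**Remark.** (1) Theorems 1 and 2 match within a factor $O(\Lambda^2)$. (2) Up to this factor, the topology matters only through the diameter. For $p=2$ and $d\ge T^{2/3}$, it has no effect while $\Delta\le T^{1/3}$. For $p=1$ and $d\ge T^{2/9}$, it has no effect while $\Delta\le T^{1/9}$. (3) We evaluate $\nabla\Psi_t$ by a full singular value decomposition and make no claim about running time.

The main estimate says that $\nabla\Phi_{a,b}$ can be extrapolated while barely leaving $\mathcal K$.

**Lemma 4.** *The function $\Phi=\Phi_{a,b}$ is smooth, with $\nabla\Phi(0)=0$ and $\|\nabla\Phi\|_1\le1$. If $\|G\|_2\le1$, then $\|\nabla^2\Phi[G]\|_1\le20$ and*

$$\|\nabla\Phi+\tau\nabla^2\Phi[G]\|_1\le\begin{cases}1+196\tau^2,&0\le\tau\le1/12,\\ 1+ab^2/32,&\tau=\sqrt a/40>0.\end{cases}$$

*Proof.* The objective defining $\Phi$ is convex in $\nu$. Its minimizer is the unique $\nu>\|Z\|_\infty$ for which the positive definite matrix $P=w(\nu I-Y(Z))$ has trace one. It is smooth in $Z$ by the implicit function theorem, and $\nabla\Phi=Y^*(P)$. Here the adjoint $Y^*$ takes twice the upper right block of a symmetric matrix. Since $Y$ preserves the spectral norm, $Y^*$ does not increase the nuclear norm. This proves the first claims and reduces the rest to bounds on the derivative $P'$ in direction $G$.

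Work in an eigenbasis of $\nu I-Y(Z)$, with eigenvalues $0<x_1\le x_2\le\cdots$. Put $w_i=w(x_i)$ and $H=Y(G)$, so that $|H_{ii}|\le1$ and $\sum_{i<j}H_{ij}^2\le1$. The Daleckii–Krein formula for the derivative of a matrix function gives

$$P'_{ij}=D_{ij}(H_{ij}-\nu'\delta_{ij}),\qquad D_{ij}=\frac{w_i-w_j}{x_j-x_i}>0,$$

with $D_{ij}=-w'(x_i)$ when $x_i=x_j$. As $\operatorname{tr}P'=0$, the number $\nu'$ is a weighted average of the $H_{ii}$, so $|\nu'|\le1$.

On $[0,\infty)$ we have $|w'|\le3w$ and $(1+x)^2w(x)\le4/e+1$. Hence, for $i\le j$,

$$D_{ij}\le w_i\min\Big(3,\frac1{x_j-x_i}\Big)\le\frac{4w_i}{1+x_j-x_i}\le\frac{4w_i(1+x_i)}{1+x_j}\le\frac{7\sqrt{w_i}}{1+x_j}.$$

Let $Q=P^{1/2}$. Let $U$ be strictly upper triangular with $U_{ij}=D_{ij}H_{ij}/\sqrt{w_i}$, and let $\Gamma$ be diagonal with $\Gamma_{ii}=P'_{ii}/w_i$. Then

$$P'=QU+U^\top Q+Q\Gamma Q,\qquad|U_{ij}|\le\frac{7|H_{ij}|}{1+x_j},\qquad\|\Gamma\|_\infty\le6 .$$

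Since $\|Q\|_2=1$ and $\|U\|_2\le7$, we get $\|P'\|_1\le20$.

Suppose $U=U_1Q+U_2$ with $\tau(6+2\|U_1\|_2)\le1/2$. Then

$$P+\tau P'\succeq\tfrac12Q^2+\tau(QU_2+U_2^\top Q)=\tfrac12(Q+2\tau U_2)^\top(Q+2\tau U_2)-2\tau^2U_2^\top U_2 .$$

The left side has trace one, so its nuclear norm is at most $1+4\tau^2\|U_2\|_2^2$.

The choice $U_1=0$ gives the first case. For the second, take

$$(U_1)_{ij}=U_{ij}e^{-bx_j/2}/\sqrt{w_j},\qquad (U_2)_{ij}=U_{ij}(1-e^{-bx_j/2}).$$

Since $\sqrt{w_j}\ge\sqrt a\,e^{-bx_j/2}/(1+x_j)$, we have $\|U_1\|_2\le7/\sqrt a$, so $\tau=\sqrt a/40$ is allowed. Finally $\|U_2\|_2\le7b/2$, and $49\tau^2b^2\le ab^2/32$. □

Both rules shrink the gradient enough to absorb this excess, so the target moves by convex steps.

**Lemma 5.** $\|\nabla\Psi_t(Z_{t+1})-(1-\sigma_t)\nabla\Psi_t(Z_t)\|_1\le\sigma_t$.

*Proof.* Let $\tau=\sqrt a/40$ under Rule A and $\tau=1/(30\sqrt{\Phi_0(Z_t)})$ under Rule B, so that $\sigma_t=\min(1,\eta/\tau)$. We claim that $\nabla\Psi_t+\tau\nabla^2\Psi_t[G_t]\in\mathcal K$ on the segment from $Z_t$ to $Z_{t+1}$.

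Under Rule A, with $b=2^{-s}$, its nuclear norm is at most $(1-ab/2)(1+ab^2/32)\le1$. Under Rule B it equals

$$(1-1/\Phi_0)\big(\nabla\Phi_0+\tau\nabla^2\Phi_0[G_t]\big)+\tau\langle\nabla\Phi_0,G_t\rangle\nabla\Phi_0/\Phi_0^2 .$$

Its norm is at most $1-1/\Phi_0+196\tau^2+\tau/\Phi_0$. This is at most $1$, because $1\le\Phi_0\le2\Phi_0(Z_t)$ on the segment.

Let $\omega=\eta/\tau$ and $W(y)=\nabla\Psi_t(Z_t+y\eta G_t)$. The claim says that $\|(e^{\omega y}W(y))'\|_1\le\omega e^{\omega y}$. Integrating gives $\|W(1)-e^{-\omega}W(0)\|_1\le1-e^{-\omega}$. The lemma follows because $\sigma_t\ge1-e^{-\omega}$ and $\|W(0)\|_1\le1$. □

To control the rounding, we apply the greedy cup-game argument of Dietz & Sleator (1987) to singular values.

**Lemma 6.** $\|M_{t+1}-X_{t+1}\|_\infty\le\Lambda\sigma_t$.

*Proof.* Under both rules $\sigma_t\ge\eta$ and $\sigma_{t-1}\le(1+\eta)\sigma_t$. Hence $(1-\sigma_t)\sigma_{t-1}\le\sigma_t$.

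Put $E_t=M_t-X_t$ and $\alpha_j=1+\sum_{i=j+1}^d1/i\le\Lambda$. We show by induction on $t$ that $\|E_{t+1}\|_{(j)}\le j\alpha_j\sigma_t$ for all $j\le d$.

Let $F=M_{t+1}-(1-\sigma_t)X_t$ have singular values $s_1\ge s_2\ge\cdots$. Lemma 5 and the induction hypothesis, or $E_1=0$ when $t=1$, give $\|F\|_{(j)}\le(j\alpha_j+1)\sigma_t$. The singular values of $E_{t+1}$ are $|s_1-\sigma_t|,s_2,s_3,\dots$

If $s_1\le\sigma_t$, all of them are at most $\sigma_t$. Otherwise, the $j$ largest either sum to $\|F\|_{(j)}-\sigma_t\le j\alpha_j\sigma_t$, or $j<d$ and they sum to

$$s_2+\dots+s_{j+1}\le\frac j{j+1}\|F\|_{(j+1)}\le j\Big(\alpha_{j+1}+\frac1{j+1}\Big)\sigma_t=j\alpha_j\sigma_t .\qquad\square$$

Write $W_t=\nabla\Psi_t(Z_t)$. The next two lemmas show that $X_t$ stays close to $W_t$ and that $W_t$ has low regret.

**Lemma 7.** $\sum_{t\le T}\|W_t-X_t\|_q\lesssim\Lambda^2\varepsilon T$.

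*Proof. Rule A.* Lemma 6 gives $\|M_t-X_t\|_\infty\le40\Lambda\eta/\sqrt a$. If $p=1$, the choice of $\varepsilon$ gives $\varepsilon^2T\ge\min(\sqrt d,\varepsilon^{-1/4})=a^{-1/2}$, so this is at most $40\Lambda\varepsilon$. If $p=2$, then $\varepsilon^2T\ge d$, so $\|M_t-X_t\|_2\le40\Lambda\eta d\le40\Lambda\varepsilon$.

Moreover $M_1=W_1$, and

$$M_{t+1}-W_{t+1}=(1-\sigma_t)(M_t-W_t)+(\nabla\Psi_t-\nabla\Psi_{t+1})(Z_{t+1}).$$

The last term has nuclear norm at most $2$ and vanishes unless the stage changes. Since $\sigma_t\ge\eta$, we get $\sum_t\|M_t-W_t\|_1\lesssim\Lambda/\eta=\Lambda\varepsilon T$.

*Rule B.* Here $M_t=W_t$ and $\varepsilon\ge\min(T^{-1/3},d^{1/10}T^{-2/5})$. Fix $t$, and put $E=W_t-X_t$, $\kappa=\Phi_0(Z_t)$ and $\kappa_0=\max(1,\eta^2/\varepsilon^4)$. By Lemma 6, $\xi:=\|E\|_\infty\lesssim\Lambda\eta\sqrt\kappa$. It suffices to prove $\|E\|_2^2\lesssim\Lambda^3\varepsilon^2$.

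First suppose $\kappa\le16\Lambda\kappa_0$. If $\eta\le\varepsilon^2$, then $\|E\|_2^2\le2\xi\lesssim\Lambda^{3/2}\varepsilon^2$. If $\eta>\varepsilon^2$, then $\varepsilon<T^{-1/3}$, which forces $d\le\varepsilon^{10}T^4=\varepsilon^6/\eta^4$. In that case $\|E\|_2^2\le d\xi^2\lesssim\Lambda^3\varepsilon^2$.

Now suppose $\kappa>16\Lambda\kappa_0$. Let $l$ be the number of singular values $s_i$ of $Z_t$ that are at least $\kappa/2$, so $l\le4/(\varepsilon\kappa)^2$. Since $\operatorname{tr}e^{Y(Z_t)}=e^{\kappa-1}$, the singular values of $\nabla\Phi_0(Z_t)$ are $(e^{s_i}-e^{-s_i})e^{1-\kappa}$. The $l$ largest sum to at least $1-2(h+k)e^{1-\kappa/2}\ge1-1/\kappa$. Therefore

$$\|W_t\|_{(l)}\ge1-2/\kappa,\qquad\|X_t\|_{(l)}\ge1-2/\kappa-l\xi .$$

Both matrices lie in $\mathcal K$, so $E$ is within nuclear distance $4/\kappa+l\xi$ of a matrix of rank at most $2l$. Hence $\|E\|_1\le4/\kappa+3l\xi$, and

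$$\|E\|_2^2\le\xi\|E\|_1\lesssim\frac{\Lambda\eta}{\sqrt\kappa}+\frac{\Lambda^2\eta^2}{\varepsilon^2\kappa}\lesssim\Lambda^2\varepsilon^2 .\qquad\square$$

**Lemma 8.** *For every $X\in\mathcal K$, $\sum_t\langle G_t,X-W_t\rangle\lesssim\Lambda^2\varepsilon T$.*

*Proof.* Lemma 4 gives $\|\nabla^2\Psi_t[G_t]\|_1\le21$ under both rules. Thus

$$\eta\langle G_t,W_t\rangle\ge\Psi_t(Z_{t+1})-\Psi_t(Z_t)-11\eta^2 .$$

Also $\eta\sum_t\langle G_t,X\rangle\le\|Z_{T+1}\|_\infty$. It is therefore enough to show that

$$\sum_t\big(\Psi_t(Z_{t+1})-\Psi_t(Z_t)\big)\ge\|Z_{T+1}\|_\infty-O(\Lambda^2). \tag{4}$$

Under Rule B the sum telescopes, and (4) follows from $\|Z\|_\infty\le\Phi_0(Z)\le\|Z\|_\infty+\Lambda$ and $\|Z_{T+1}\|_\infty\le T$.

Under Rule A, let stage $s$ occupy the times $t_0\le t<t_1$. Put $b=2^{-s}$ and $Z=Z_{t_0}$. We claim that

$$\Phi_{a,b}(Z)\le\|Z\|_\infty+\Lambda+3 .$$

Take $\nu=\|Z\|_\infty+\Lambda$ and use $\varphi(x)\le e^{-x}+ae^{-bx}$. The terms $e^{-x}$ sum to at most $1$. If $s=0$, so do the terms $ae^{-bx}$.

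If $s\ge1$, then $\|Z\|_\infty\ge\theta_s$. Eigenvalues of $Y(Z)$ below $\|Z\|_\infty/2$ have $bx\ge b\theta_s/2\ge\Lambda$, so their terms $ae^{-bx}$ sum to at most $1$. The remaining eigenvalues are singular values of $Z$ exceeding $1/a$. There are at most $\min(d,(a/\varepsilon)^p)\le1/a$ of them, so their terms also sum to at most $1$. This proves the claim.

Consequently, the stage contributes to the left side of (4) at least

$$(1-ab/2)\big(\|Z_{t_1}\|_\infty-\|Z_{t_0}\|_\infty-\Lambda-3\big)\ge\|Z_{t_1}\|_\infty-\|Z_{t_0}\|_\infty-O(\Lambda).$$

Here we used $\|Z_{t_1}\|_\infty\le\theta_{s+1}+1$ and $ab\,\theta_{s+1}/2=4\Lambda$. Summing over the $O(\Lambda)$ stages gives (4). □

*Proof of Theorem 2.* Let $t'=\max(1,t-\Delta+1)$. By convexity and Hölder's inequality,

$$\frac{R_T(i)}n\le\max_{X\in\mathcal K}\sum_t\langle G_t,X-W_t\rangle+\sum_t\|W_t-W_{t'}\|_1+\sum_t\|W_{t'}-X_{t'}\|_q .$$

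Lemma 8 bounds the first term. Lemma 7 and $W_1=X_1$ bound the third. Within a stage, and throughout Rule B, $\|W_{t+1}-W_t\|_1\le21\eta$. The second term is therefore $O(\Delta(\eta T+\Lambda))=O(\Lambda\varepsilon T)$. Finally, $\varepsilon T\le\rho_p+\sqrt{\Delta T}$. □

## 5. Multiclass Classification

We now turn to the task in the experiments of Zhang et al. (2017). There are $h$ classes and $k$ features. An example $(x,y)$ with $\|x\|\le1$ has the logistic loss

$$\ell_{x,y}(X)=\log\sum_{l=1}^h\exp\big((Xx)_l\big)-(Xx)_y .$$

Its gradient has rank at most one and nuclear norm at most $\sqrt2$, so Theorem 2 applies with $p=1$ after scaling. With many classes, the lower bound persists even though this loss is smooth.

**Theorem 3.** *There is a universal constant $C$ with the following property. Let $k,T\ge C$ and $h\ge CT^{5/9}$. For every algorithm made of one-step learners and every learner $i$, an adversary that sees the current decisions and uses only logistic losses can force $\mathbb E R_T(i)\gtrsim n\rho_1$.*

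*Proof.* Let $\Pi=I-\mathbf 1\mathbf 1^\top/h$. The matrices $X_t=\Pi X_i(t)$ also form a one-step sequence in $\mathcal K$. Run Algorithm 1 on this sequence with $p=1$ and the parameters from the proof of Theorem 1. For large $C$ we have $d'\ge16$, so (3) holds on every run.

The row norms of $G_t$ sum to at most one. Choose the label $y$ with probability equal to the norm of row $y$, and let $x$ be that row, normalized. With the remaining probability take $x=0$ and any label. Give this example to all nodes. Then $\tilde G_t=e_yx^\top$ has conditional mean $G_t$.

For $X\in\mathcal K$, the vector $v=\Pi Xx$ has mean zero and norm at most one, and

$$\ell_{x,y}(X)=\log h-\langle\tilde G_t,\Pi X\rangle+\log\Big(\frac1h\sum_le^{v_l}\Big).$$

The last term lies in $[0,1/h]$, because $1+v_l\le e^{v_l}\le1+v_l+v_l^2$. The comparator $X^*$ has at most $4r$ nonzero rows, so $|\langle\tilde G_t,X^*-\Pi X^*\rangle|\le2\sqrt r/h$. Hence

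$$\frac{R_T(i)}n\ge R^*-\Big\|\sum_t(\tilde G_t-G_t)\Big\|_2-\sum_t\langle\tilde G_t-G_t,X_t\rangle-\frac{3\sqrt r\,T}h .$$

The matrices $\tilde G_t-G_t$ are martingale differences with second moment at most one. So the norm has mean at most $\sqrt T$, and the sum after it has mean zero.

Recall that $r\le d'=\min(d,T^{2/9})$ and $\rho_1=(d')^{1/4}\sqrt T$. Thus $\sqrt T=\rho_1/(d')^{1/4}$ and $3\sqrt r\,T/h\le3\rho_1/C$. For large $C$, both are negligible compared with the bound (3). □

In particular, suppose also that $k\ge T^{2/9}$ and $\Delta\le T^{1/9}$. Then the minimax regret of one-step learners for multiclass logistic regression is $nT^{5/9}$, within a factor $O(\Lambda^2)$.

## 6. Conclusion

We determined, up to logarithmic factors, the best regret attainable on the nuclear norm ball with one conditional gradient step per round, against an adversary that sees the decisions. In high dimension and on a fixed graph, the exponent $3/4$ of D-OCG can be lowered to $2/3$ for Frobenius-bounded gradients and to $5/9$ for nuclear-bounded gradients, and no further. The second exponent is also exact for the logistic loss with enough classes and features. We leave open whether these rates can be reached by one-step learners at the cost of a single top singular pair per round, and what the rate is for the logistic loss with few classes.

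## References

Abernethy, J., Bartlett, P., Rakhlin, A., and Tewari, A. Optimal strategies and minimax lower bounds for online convex games. In *COLT*, 2008.

Aggarwal, V. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.

Allen-Zhu, Z. and Li, Y. Follow the compressed leader: Faster online learning of eigenvectors and faster MMWU. In *ICML*, 2017.

Allen-Zhu, Z., Liao, Z., and Orecchia, L. Spectral sparsification and regret minimization beyond matrix multiplicative updates. In *STOC*, 2015.

Arora, S. and Kale, S. A combinatorial, primal-dual approach to semidefinite programs. In *STOC*, 2007.

Carmon, Y., Duchi, J., Sidford, A., and Tian, K. A rank-1 sketch for matrix multiplicative weights. In *COLT*, 2019.

Chen, L., Yu, Q., Lawrence, H., and Karbasi, A. Minimax regret of switching-constrained online convex optimization: No phase transition. In *NeurIPS*, 2020.

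Dietz, P. and Sleator, D. Two algorithms for maintaining order in a list. In *STOC*, 1987.

Hazan, E. and Kale, S. Projection-free online learning. In *ICML*, 2012.

Jaggi, M. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

Sinha, M. Lower bounds for linear-oracle online learning. arXiv:2609.38375, 2026.

Wan, Y., Wang, G., Tu, W.-W., and Zhang, L. Projection-free distributed online learning with sublinear communication complexity. *Journal of Machine Learning Research*, 23, 2022.

Wan, Y., Wei, T., Xue, B., Song, M., and Zhang, L. Optimal and efficient algorithms for decentralized online convex optimization. arXiv:2402.09173; journal version, 2025.

Weibel, J., Gaillard, P., Koolen, W., and Taylor, A. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.

Weinberger, M. and Ordentlich, E. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 48(7), 2002.

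Zhang, W., Zhao, P., Zhu, W., Hoi, S. C. H., and Zhang, T. Projection-free distributed online learning in networks. In *ICML*, 2017.
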